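\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Achievability Proof for Distribution-Agnostic Database De-Anonymization Under Column Repetitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a database with i.i.d.\ entries over a finite alphabet, and a copy of it in which the rows are shuffled, each column is repeated a bounded i.i.d.\ number of times (possibly zero), and the entries suffer memoryless noise. Bakirtas and Erkip showed that, with $n$ columns and $\omega(\log n)$ seeds, almost all rows can be matched at every growth rate below the matching capacity, even if none of the distributions is known. We give a short, self-contained proof of their theorem. It applies one classical rule, maximizing the empirical mutual information, first to the columns of the seeds and then to the rows of the databases. One elementary lemma covers both steps. It replaces the replica detector, the deletion detector, the distribution estimates and the typicality decoder of the earlier proof. As a by-product, we show that an exhaustive-search scheme achieves the same rates without seeds, provided that the number of rows tends to infinity and the bound on the number of repetitions is known.
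\end{abstract}

\section{Introduction}
\label{sec:introduction}

Removing names from a database may fail to protect its users, because its rows can be matched against correlated public records~\cite{narayanan}. The information-theoretic limits of such matching were studied by Cullina, Mittal and Kiyavash~\cite{cullina}, and by Shirani, Garg and Erkip~\cite{shirani}, who treated it as a channel decoding problem. For time-indexed data, Bakirtas and Erkip~\cite{seeded,noisy} allowed columns to be deleted or replicated, and found the matching capacity when the distributions are known and a few matched rows, called \emph{seeds}, are available. In~\cite{source} they proved that the same rates are achievable when the distributions are unknown.

The proof in~\cite{source}, which is also that of the journal version~\cite{journal}, has four stages. Replicas are detected from Hamming distances, with a threshold supplied by a moment estimator for binomial mixtures. Deletions are detected by an outlier test on a second family of Hamming distances. These distances can be blind to the correlation, so the test is run over all relabelings of the alphabet, and a lemma from~\cite{seeded} shows that one of them works. The distributions are then estimated. Finally, the rows are matched by joint typicality with respect to the estimates.

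In this paper, we replace the four stages by two uses of one lemma. The starting point is that every column of the noisy database has exactly one source column. If each noisy column identifies its source, then counting how often each source is named reveals deletions and replicas together. The source can be identified as the column with the largest empirical mutual information on the seeds. This needs no threshold, and it needs no relabeling because mutual information is positive under every form of dependence. Matching the rows is then the same identification problem with rows in place of columns. The same rule solves it, so the distributions are never estimated in a separate step.

The rule is Goppa's maximum mutual information decoder~\cite{goppa}, and our lemma is its standard analysis by the method of types~\cite{ck}, which we prove in full. The decoder has been used for other alignment problems, including image registration~\cite{raman} and bee identification~\cite{tamir}. Comparing the seeds column by column, and cutting the noisy rows into runs of replicas, are ideas from~\cite{seeded,noisy,source}. Our contribution is the reduction of the whole theorem to this one lemma. The bounds in its proof also give a seedless result when the number of rows tends to infinity. The counting argument used there has a close precedent in the work of Wang and Hu~\cite{wanghu} on Gaussian databases.

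Section~\ref{sec:problemformulation} describes the model. Section~\ref{sec:mainresult} states the theorem of~\cite{source} and gives the complete proof. Section~\ref{sec:seedless}, which that proof does not use, treats the seedless case. Section~\ref{sec:conclusion} concludes.

\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. For a joint distribution $Q$ of a pair $(U,V)$, $H_Q$ denotes entropy under $Q$, and $I(Q)=H_Q(U)-H_Q(U|V)$ is the mutual information. The \emph{joint type} of two sequences $u^N,v^N$ is the empirical distribution $Q$ of the $N$ pairs $(u_t,v_t)$. Their \emph{empirical mutual information} is $\hat I(u^N;v^N)\triangleq I(Q)$.

\section{Problem Formulation}
\label{sec:problemformulation}

The model is that of~\cite{source}. Fix a distribution $p_X$ on a finite alphabet $\mathfrak X$, a channel $p_{Y|X}$ from $\mathfrak X$ to $\mathfrak X$, and a distribution $p_S$ on $\{0,\dots,s_{\max}\}$. None of them depends on $n$.

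\begin{defn}{\textbf{(Repetition Pattern and Row Pairs)}}
The \emph{repetition pattern} $S^n$ has i.i.d.\ entries with law $p_S$. Given $S^n$, a \emph{row pair} $(\bx,\by)$ is generated as follows. The row $\bx$ has $n$ i.i.d.\ entries with law $p_X$. Its $j$th entry is sent $S_j$ times through $p_{Y|X}$, with independent noise in all channel uses. The outputs, listed in order and without separators, form the row $\by$ of length $K_n=\sum_j S_j$. Column $j$ is \emph{deleted} if $S_j=0$ and \emph{replicated} if $S_j>1$.
\end{defn}

\begin{defn}{\textbf{(Databases and Seeds)}}
Given $S^n$, draw $m_n+\Lambda_n$ independent row pairs. Independently, draw a uniform permutation $\sigma_n$ of $[m_n]$. For $i\in[m_n]$, the $i$th pair belongs to \emph{user} $i$. It forms row $i$ of the anonymized database $\mathbf D^{(1)}$ and row $\sigma_n(i)$ of the labeled database $\mathbf D^{(2)}$. The other $\Lambda_n$ pairs are the \emph{seeds}. They form the rows of two matrices $\mathbf G^{(1)}$ and $\mathbf G^{(2)}$, in the same order in both.
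\end{defn}

We write $\bx_i$ and $\by_l$ for the \emph{rows} of $\mathbf D^{(1)}$ and $\mathbf D^{(2)}$, and $G^{(1)}_j$ and $G^{(2)}_k$ for the \emph{columns} of $\mathbf G^{(1)}$ and $\mathbf G^{(2)}$.

\begin{defn}{\textbf{(Achievable Growth Rate)}}
The \emph{database growth rate} is $R=\lim_{n\to\infty}\frac1n\log m_n$. It is \emph{achievable} if an estimate $\hat\sigma_n$, computed from the databases and the seeds without access to $p_X$, $p_{Y|X}$ or $p_S$, satisfies
\begin{align}
\lim_{n\to\infty}\Pr\big(\hat\sigma_n(J)\ne\sigma_n(J)\big)=0,\label{eq:success}
\end{align}
where $J$ is uniform on $[m_n]$ and independent of everything else.
\end{defn}

\section{De-Anonymization Algorithm and Achievability}
\label{sec:mainresult}

Let $X\sim p_X$ and $S\sim p_S$ be independent. Let $Y$ be one output of $p_{Y|X}$ on input $X$, and let $Y^S$ be the word formed by $S$ conditionally independent such outputs. Thus $Y^S$ takes values in the finite set $\mathcal W\triangleq\bigcup_{s=0}^{s_{\max}}\mathfrak X^s$, which includes the empty word.

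\begin{thm}{\textbf{(Main Result, \cite[Theorem~1]{source})}}\label{thm:main}
Let $p_X$, $p_{Y|X}$ and $p_S$ be unknown, and let the seed size be $\Lambda_n=\omega(\log n)$. Then every database growth rate
\begin{align}
R<I(X;Y^S|S)
\end{align}
is achievable.
\end{thm}

No rate above $I(X;Y^S|S)$ is achievable even when the distributions are known~\cite[Theorem~1]{seeded}, so the bound is tight. We prove the lemma in Section~\ref{subsec:identification} and apply it twice in Section~\ref{subsec:scheme}.

\subsection{Identification by Empirical Mutual Information}
\label{subsec:identification}

Let $(U,V)$ be a random pair in a finite set $\mathcal U\times\mathcal V$. Call a random pair of sequences in $\mathcal U^N\times\mathcal V^N$ \emph{genuine} if it consists of $N$ i.i.d.\ copies of $(U,V)$. Call it a \emph{decoy} if its first sequence is i.i.d.\ with law $p_U$ and is independent of its second sequence.

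\begin{lem}{\textbf{(Identification)}}\label{lem:id}
Let $0\le\rho<I(U;V)$. There are $c>0$ and $N_0$ such that the following holds for all $N\ge N_0$. Given one genuine pair and at most $2^{N\rho}$ decoys, with arbitrary dependence between different pairs, the genuine pair has strictly the largest $\hat I$ with probability at least $1-2^{-cN}$.
\end{lem}

\begin{proof}
Put $d=|\mathcal U||\mathcal V|$ and fix $r$ with $\rho<r<I(U;V)$. By continuity, there is $\eta>0$ such that $I(Q)>r$ whenever all $d$ entries of $Q$ are within $\eta$ of those of $p_{U,V}$. By Hoeffding's inequality~\cite{hoeffding}, the frequency of an event in $N$ i.i.d.\ trials differs from its probability by more than $\eta$ with probability at most $2e^{-2N\eta^2}$. Hence
\begin{align}
\Pr(\hat I\le r)\le 2d\,e^{-2N\eta^2}\quad\text{for a genuine pair.}\label{eq:genuine}
\end{align}

For a decoy, condition on its second sequence $v^N$. If $(u^N,v^N)$ has joint type $Q$, then
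\begin{align*}
\prod_{t=1}^N p_U(u_t)\le 2^{-NH_Q(U)}=2^{-NI(Q)}\prod_{t=1}^N Q(u_t|v_t).
\end{align*}
The inequality is the nonnegativity of relative entropy, and the equality holds because the last product is $2^{-NH_Q(U|V)}$. For fixed $Q$, that product sums to one over all $u^N\in\mathcal U^N$. So the joint type equals $Q$ with probability at most $2^{-NI(Q)}$. There are at most $(N+1)^d$ joint types, and therefore, for every real $\theta$,
\begin{align}
\Pr(\hat I\ge\theta)\le (N+1)^d\,2^{-N\theta}\quad\text{for a decoy.}\label{eq:decoy}
\end{align}

Take $\theta=r$. By the union bound, the failure probability is at most $2d\,e^{-2N\eta^2}+(N+1)^d2^{-N(r-\rho)}$, which decays exponentially in $N$.
\end{proof}

\subsection{De-Anonymization Scheme}
\label{subsec:scheme}

For a row $\by$ and a vector $s^n$ of nonnegative integers whose sum is the length of $\by$, let $\by[s^n]$ be the sequence of $n$ words obtained by cutting $\by$ into consecutive pieces of lengths $s_1,\dots,s_n$. For example, cutting $abcd$ by $(1,2,0,1)$ gives $(a,bc,\varnothing,d)$. When $\hat I$ is computed, each word counts as one letter.

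The scheme is Algorithm~\ref{alg:main}, with ties broken arbitrarily. Its cuts are always defined, since $\sum_j\hat S_j=K_n$.

\begin{algorithm}[t]
\caption{De-Anonymization Algorithm}\label{alg:main}
\Input{$(\mathbf D^{(1)},\mathbf D^{(2)},\mathbf G^{(1)},\mathbf G^{(2)})$}
\Output{$\hat\sigma_n$}
$a_k\gets\argmax_{j\in[n]}\hat I\big(G^{(1)}_j;G^{(2)}_k\big)$ for $k\in[K_n]$\;
$\hat S_j\gets|\{k:a_k=j\}|$ for $j\in[n]$\;
$\hat\sigma_n(i)\gets\argmax_{l\in[m_n]}\hat I\big(\bx_i;\by_l[\hat S^n]\big)$ for $i\in[m_n]$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $I(X;Y)>0$. Otherwise the channel outputs would be independent of $X$, contradicting $I(X;Y^S|S)>R\ge0$. Throughout, $n$ is sufficiently large.

\emph{Columns.} Condition on $S^n$ and fix $k\in[K_n]$. The column $G^{(2)}_k$ is a noisy copy of one column of $\mathbf G^{(1)}$, its source, and is independent of each of the others. So, for $(U,V)=(X,Y)$, the pair $(G^{(1)}_j,G^{(2)}_k)$ is genuine when $j$ is the source and is a decoy otherwise. Apply Lemma~\ref{lem:id} with $N=\Lambda_n$ and $\rho=I(X;Y)/2$, noting that $n\le2^{\Lambda_n\rho}$. It shows that $a_k$ is the source except with probability at most $2^{-c_1\Lambda_n}$, where $c_1>0$ depends only on $p_{X,Y}$. Column $j$ is the source of exactly $S_j$ columns, and $K_n\le s_{\max}n$. Hence
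\begin{align}
\Pr(\hat S^n\ne S^n)\le s_{\max}\,n\,2^{-c_1\Lambda_n}.\label{eq:columns}
\end{align}

\emph{Rows.} Now condition on $\sigma_n$ only, so that $S^n$ is random, and fix $i\in[m_n]$. Consider the $m_n$ pairs $(\bx_i,\by_l[S^n])$, cut by the true pattern. For $l=\sigma_n(i)$, the pair consists of $n$ i.i.d.\ copies of $(U,V)=(X,Y^S)$, so it is genuine. For every other $l$, the row $\bx_i$ is independent of $(\by_l,S^n)$, so the pair is a decoy. Since $S$ is the length of $Y^S$ and is independent of $X$,
\begin{align*}
I(X;Y^S)=I(X;Y^S,S)=I(X;Y^S|S)>R.
\end{align*}
Apply Lemma~\ref{lem:id} with $N=n$ and any $\rho$ satisfying $R<\rho<I(X;Y^S)$, noting that $m_n\le2^{n\rho}$. It shows that $\sigma_n(i)$ is the unique maximizer of $\hat I(\bx_i;\by_l[S^n])$ over $l$, except with probability at most $2^{-c_2n}$ for some constant $c_2>0$.

If $\sigma_n(i)$ is this unique maximizer and $\hat S^n=S^n$, then $\hat\sigma_n(i)=\sigma_n(i)$. A union bound with~\eqref{eq:columns} gives
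\begin{align}
\Pr\big(\hat\sigma_n(J)\ne\sigma_n(J)\big)\le s_{\max}\,n\,2^{-c_1\Lambda_n}+2^{-c_2n},\label{eq:final}
\end{align}
which tends to zero because $\Lambda_n=\omega(\log n)$.
\end{proof}

\begin{rem}{\textbf{(Scope)}}
The proof includes the case $R=0$, with any behavior of $m_n$ consistent with that rate. It also works for $\Lambda_n\ge C\log n$, where $C$ is any constant larger than both $1/c_1$ and $2/I(X;Y)$. The algorithm has no tuning parameter and is not given $R$, $|\mathfrak X|$ or $s_{\max}$.
\end{rem}

\begin{rem}{\textbf{(Bijective Output)}}
If $\hat\sigma_n$ is required to be a permutation, keep the assignments whose value occurs only once and complete them arbitrarily. A correct assignment is discarded only when a wrong one has the same value, and each wrong one spoils at most one correct one. So the number of errors at most doubles.
\end{rem}

\section{Seedless De-Anonymization}
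\label{sec:seedless}

In the absence of noise, column histograms make seeds unnecessary~\cite{noisy,journal}. The bounds~\eqref{eq:genuine} and~\eqref{eq:decoy} also remove the seeds in the presence of noise, at the price of a search over all repetition patterns. Here $s_{\max}$ is assumed known, as it is in~\cite{source}.

\begin{thm}{\textbf{(Seedless Achievability)}}\label{thm:seedless}
Let $p_X$, $p_{Y|X}$ and $p_S$ be unknown, and let $s_{\max}$ be known. If $m_n\to\infty$ and $R<I(X;Y^S|S)$, then~\eqref{eq:success} can be attained with $\Lambda_n=0$.
\end{thm}

The idea is that a large set of false matches is so unlikely that we can afford a union bound over all patterns. As in~\cite[Theorem~1]{wanghu}, independence is obtained by passing to false matches that share no user.

\begin{proof}
Write $m=m_n$, and set
\begin{align*}
\epsilon=\min\{m,n\}^{-1/3},\quad \theta=\tfrac1n\log m+\epsilon,\quad b=\lceil\epsilon m\rceil.
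\end{align*}
For each $s^n\in\{0,\dots,s_{\max}\}^n$ with sum $K_n$, form the bipartite graph that joins row $i$ of $\mathbf D^{(1)}$ to row $l$ of $\mathbf D^{(2)}$ when $\hat I(\bx_i;\by_l[s^n])\ge\theta$. Among all matchings contained in one of these graphs, choose a largest one, $\mathcal M$, and extend it arbitrarily to a permutation $\hat\sigma_n$. A pair $(i,l)$ involves the users $i$ and $\sigma_n^{-1}(l)$. Call it \emph{true} if they coincide and \emph{false} otherwise.

\emph{$\mathcal M$ is large.} Let $T$ be the number of true pairs missing from the graph of $S^n$. Since $\theta\to R<I(X;Y^S)$, the bound~\eqref{eq:genuine} for $(U,V)=(X,Y^S)$ gives $\mathbb E[T]=o(m)$. The remaining true pairs form a matching, so $|\mathcal M|\ge m-T$.

\emph{$\mathcal M$ has few false pairs.} Condition on $S^n$ and $\sigma_n$. The users' row pairs are then independent. By~\eqref{eq:decoy} with $d=|\mathfrak X||\mathcal W|$, a given false pair is an edge of a given graph with probability at most $q=(n+1)^d2^{-n\epsilon}/m$. Call a set of $b$ false pairs a \emph{batch} if it involves $2b$ distinct users. The pairs of a batch are edges of a given graph independently of one another. The probability that this graph contains a batch is therefore at most
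\begin{align*}
\binom{m^2}{b}q^b\le\left(\frac{e(n+1)^d\,2^{-n\epsilon}}{\epsilon}\right)^{b}\le2^{-n\epsilon b/2}
\end{align*}
for large $n$, where we used $\binom{m^2}{b}\le(em^2/b)^b$ and $\epsilon\ge n^{-1/3}$. There are at most $(s_{\max}+1)^n$ graphs, whereas $\epsilon b\ge\epsilon^2m\ge m^{1/3}\to\infty$. So, with probability tending to one, no graph contains a batch.

Within a matching, each false pair shares a user with at most two other pairs. By greedy selection, a matching with at least $3b$ false pairs contains a batch. Hence, with probability tending to one, $\mathcal M$ has at least $m-T-3b$ true pairs. It follows that
\begin{align*}
\Pr\big(\hat\sigma_n(J)\ne\sigma_n(J)\big)\le\frac{\mathbb E[T]+3b}{m}+o(1),
\end{align*}
which tends to zero because $b=o(m)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have proved the distribution-agnostic achievability theorem of~\cite{source} by treating repetition detection and row matching as two instances of one identification problem. The resulting algorithm evaluates $nK_n+m_n^2$ empirical mutual informations and has the error bound~\eqref{eq:final}. When $m_n\to\infty$ and $s_{\max}$ is known, the same rates remain achievable without seeds, by a scheme that examines up to $(s_{\max}+1)^n$ repetition patterns.

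\end{document}
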